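\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\spa}{\operatorname{span}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\wid}{\operatorname{width}}
\newcommand{\skp}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{A classification of the analytic regularization methods\\ that can be aggregated by short recursions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The aggregation method combines several regularized solutions of a linear ill-posed problem by least squares. We determine the regularization methods whose successive aggregates can be computed exactly by a conjugate-gradient-type recursion. The forward operator $A$ is any compact operator of infinite rank, and the spectral filters are analytic functions from a field whose nonzero elements have finitely many zeros.

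There is a dichotomy. If the filters have the form $(c_1\varphi_1+\dots+c_s\varphi_s)/(h-\beta)$ with fixed functions $h,\varphi_1,\dots,\varphi_s$, then $2s+1$ stored vectors and one additional linear system per step suffice. Every other family contains, for each $N$, a sequence of $N$ filters that requires storage proportional to $N$. This holds for all recursions with boundedly many operations per step, the operators being taken from a given finite-dimensional space of functions of $A^*A$. For methods with residual function $R(\lambda/\alpha)$, the first case occurs exactly when $R(\zeta)=P(\zeta)/(1+\kappa\zeta^\gamma)$, where $P$ is a finite combination of powers and logarithms. Iterated Tikhonov regularization of fixed order at least two requires linear storage for every choice of distinct parameters.
\end{abstract}

\section{Introduction}
Let $A:X\to Y$ be a compact operator between Hilbert spaces, and consider the ill-posed equation $Ax=y$. The classical linear regularization methods \cite{EHN} produce approximations
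\[ g(A^*A)A^*y,\qquad g\in\G, \]
where $\G$ is a family of filter functions. Tikhonov regularization corresponds to $g(\lambda)=(\lambda+\alpha)^{-1}$, $\alpha>0$. Since a good parameter is not known beforehand, one usually computes such approximations for a whole sequence $g_1,g_2,\dots$. Aggregation \cite{CPX} uses a linear combination of all of them. In the variant studied here, the $n$th aggregate is the combination of the first $n$ approximations that has the smallest residual. A direct implementation stores all $n$ vectors. The conjugate gradient method for the normal equations (CGNE) solves a minimization problem of the same kind with a fixed number of vectors.

Kindermann and Zellinger \cite{KZ} set out to give aggregation this economy. They observed that Tikhonov solutions span a rational Krylov space. After interlacing it with the usual Krylov space, they obtained a rational CG method with short recursions. Their construction raises a general question: \emph{which regularization methods can be aggregated by a short recursion?} One might hope that a suitable choice of auxiliary vectors and inner solves would do the same for iterated Tikhonov regularization, or for a method without saturation.

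We answer this question for analytic filters. In Section~\ref{sec:agg} we state the assumptions and define recursions in a generous way. The auxiliary vectors are arbitrary, scalar coefficients are free of charge, and functions of $A^*A$ may be applied or inverted. In Section~\ref{sec:cd} we prove that a recursion with $m$ vectors forces the search space to be a sum of $O(m)$ Krylov spaces for a single function of $A^*A$ (Theorem~\ref{th:width}). The implied constant depends only on the number of operations per step and on the dimension of the space of available operators.

Section~\ref{sec:cg} gives a short recursion for the families that we call of \emph{Tikhonov type}. The main result, Theorem~\ref{th:main} in Section~\ref{sec:class}, says that there are no others, and that there is no intermediate case. For any other family, the worst sequence of $N$ filters needs storage proportional to $N$, as the direct implementation does. For scale-invariant methods we then find the filters of Tikhonov type explicitly (Theorem~\ref{th:scale}); all of them saturate. In Section~\ref{sec:ex} we prove linear lower bounds for standard methods with their usual parameter sequences.

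Our results concern the exact computation of consecutive aggregates. We do not treat approximate aggregation, rounding errors, or discontinuous filters such as the spectral cut-off.

We close with related work. The theorem of Faber and Manteuffel \cite{FM}, see also \cite{LS}, fixes the Krylov spaces and the form of the recurrence and characterizes the admissible matrices. Sufficient conditions for coupled recursions are given in \cite{BM,BMV}. Our question is complementary: the operator is self-adjoint, and both the search spaces and the form of the recursion are unknown. Regularization properties of rational Krylov methods are proved in \cite{Grimm,Kin}. Short recurrences for orthogonal rational functions are known \cite{BGHN,PR,PPS}, also without interlacing, so we claim no novelty for the existence of a recursion in the case of ordinary Tikhonov regularization. The algorithm in Section~\ref{sec:cg} adapts the commutator calculus of displacement structure \cite{KS} and integrable kernels \cite{IIKS}. Our lower bound borrows the device of a shortest linear relation from the proof of Dedekind's lemma. The view of products of function spaces as analogues of sumsets, used in Section~\ref{sec:ex}, is taken from work such as \cite{BSZ}. To our knowledge, the necessity of Tikhonov type, the storage dichotomy, and the explicit classification are new.

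\section{The aggregation method and short recursions}\label{sec:agg}
Throughout, $X$ and $Y$ are real Hilbert spaces and $A$ is compact and of infinite rank. After scaling and restricting to $N(A)^\perp$, we assume that $\|A\|\le1$ and that $A$ is injective. We put
\[ T:=A^*A,\qquad b:=A^*y, \]
and denote the distinct eigenvalues of $T$ by $\lambda_1>\lambda_2>\dots>0$. ``Almost all $j$'' means all but finitely many.

We fix a field $\KK\supset\R(\lambda)$ of real meromorphic functions on $(0,1]$ such that
\begin{equation}\label{eq:zeros}
\text{every nonzero element of $\KK$ has finitely many zeros.}
\end{equation}
An example is the field generated by all functions analytic on $[0,1]$ and all real powers of $\lambda$. Indeed, a nonzero finite sum $\sum\lambda^{\gamma_i}a_i(\lambda)$ with such analytic $a_i$ has a leading term at $0$.

A \emph{multiplier} is a bounded element of $\KK$. A \emph{filter} is an element $g\in\KK$ for which $\lambda g(\lambda)^2$ is bounded, so that $g(T)A^*$ is a bounded operator. For spaces $E,V$ of functions and $S\subset X$, we write $EV$ and $E(T)S$ for the spans of all products $ev$ and of all vectors $e(T)u$, $u\in S$, respectively.

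Given linearly independent filters $g_1,\dots,g_N$, the aggregates are $x_0:=0$ and
\begin{equation}\label{eq:agg}
x_n:=\argmin_{x\in V_n(T)b}\|Ax-y\|,\qquad V_n:=\spa\{g_1,\dots,g_n\}.
\end{equation}
As in \cite{KZ}, we only consider data without breakdown, that is, with $\dim V_N(T)b=N$.

\begin{definition}\label{def:rec}
Let $m,\ell\ge1$, and let $F\ni1$ be a finite-dimensional space of multipliers. The sequence $g_1,\dots,g_N$ has an \emph{$(m,\ell,F)$-recursion} if there are spaces of filters $I_1,\dots,I_N$ of dimension at most $\ell$ with the following property. For every $y$ without breakdown there are subspaces $S_0,\dots,S_N\subset X$ with
\[ \dim S_n\le m,\qquad x_n\in S_n, \]
and, for each step $n=1,\dots,N$, vectors $v_1,\dots,v_\ell\in X$ and nonzero $f_1,\dots,f_\ell\in F$ such that
\begin{align}
f_i(T)v_i&\in F(T)\big(S_{n-1}+I_n(T)b+\spa\{v_1,\dots,v_{i-1}\}\big),\label{eq:op}\\
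S_n&\subset S_{n-1}+I_n(T)b+\spa\{v_1,\dots,v_\ell\}.\nonumber
\end{align}
\end{definition}

Here $S_n$ is spanned by the vectors that are kept after step $n$. The space $I_n(T)b$ contains the input of the step, for instance the new approximation $g_n(T)b$; the cost of producing it is ignored. Condition \eqref{eq:op} describes one operation, which may be a product or a linear solve. If a system has several solutions, any of them may be selected. All scalars, and also $S_0$, may depend on $A$ and $y$ in any way.

With $F=\spa\{1,\lambda\}$, the operations include products with $T$ and Tikhonov solves with arbitrary, even data-dependent, parameters. Both CGNE and the rational CG method of \cite{KZ} are $(4,2,F)$-recursions for this $F$. Storing every input gives an $(N,1,F)$-recursion for any sequence and any $F$.

\subsection{Representation by Krylov chains}
For a finite-dimensional space $V\subset\KK$ and $h\in\KK$, we define the \emph{defect} and the \emph{width} by
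\[ \df_V(h):=\dim(V+hV)-\dim V,\qquad \wid(V):=\min_{h\in\KK\setminus\R}\df_V(h). \]
Clearly $\wid(V)\le\dim V$. Both quantities are unchanged if $V$ is multiplied by a nonzero element of $\KK$. An \emph{$h$-chain} is a space $\spa\{\varphi,h\varphi,\dots,h^{n-1}\varphi\}$ with $\varphi\ne0$. The next result is standard; part (iii) is a special case of Kronecker's theory of pencils. It shows that the width is the least block size with which $V$ is a block Krylov space for some function $h$.

\begin{proposition}\label{pr:def}
\begin{enumerate}
\item[(i)] The defects of $h_1\pm h_2$, $h_1h_2$ and $h_1/h_2$ are at most $\df_V(h_1)+\df_V(h_2)$.
\item[(ii)] If $V'\subset V$ has codimension $q$, then $|\df_V(h)-\df_{V'}(h)|\le q$.
\item[(iii)] If $h$ is nonconstant, then $V$ is a direct sum of $\df_V(h)$ $h$-chains.
\end{enumerate}
\end{proposition}
\begin{proof}
If $h_iV\subset V+C_i$, then $(h_1\pm h_2)V\subset V+C_1+C_2$ and $h_1h_2V\subset V+C_1+h_1C_2$. Moreover, $V+h^{-1}V=h^{-1}(V+hV)$. This proves (i). For (ii), note that $V'+hV'$ has codimension between $0$ and $2q$ in $V+hV$.

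We prove (iii) by induction on $N=\dim V$, the case $N=0$ being trivial. For $N>0$ we have $s:=\df_V(h)\ge1$, since otherwise $h$ would be algebraic over $\R$ and hence constant. The space $V^-:=\{f\in V:hf\in V\}$ has dimension $N-s$, so it is a direct sum of $s':=\df_{V^-}(h)$ chains. Prolonging each chain by one element gives $N-s+s'$ functions that span $V^-+hV^-\subset V$. They form a basis of that space, and we complete it by $s-s'$ chains of length one.
\end{proof}

\section{A Christoffel--Darboux relation}\label{sec:cd}
The three-term recurrence of orthogonal polynomials implies that their reproducing kernel has rank two after multiplication by $\lambda-t$. We derive a relation of this kind from an arbitrary recursion by differentiating with respect to the data. A second differentiation then produces the Krylov structure. In this section $V:=V_N$.

\subsection{Dependence on the data}
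Let $Q_j$ be the eigenprojection of $AA^*$ for $\lambda_j$, and put
\[ \omega_j:=\lambda_j^2\|Q_jy\|^2,\qquad \skp{f,g}_\omega:=\sum_j\omega_jf(\lambda_j)g(\lambda_j). \]
Up to a term independent of $f$, the squared residual of $f(T)b$ equals $\|f-\lambda^{-1}\|_\omega^2$. Thus $x_n$ corresponds to the orthogonal projection of $\lambda^{-1}$ onto $V_n$. Note that $\lambda^{-1}$ is not a filter, so it does not belong to $V$.

We use only data with $\omega_j>0$ for all $j$. Every positive sequence with $\sum\omega_j\lambda_j^{-2}<\infty$ arises in this way. By \eqref{eq:zeros}, $f(T)b=0$ then implies $f=0$, and there is no breakdown.

Let $G(\omega)$ be the Gramian of a fixed basis of $V+\R\lambda^{-1}$. These matrices form a convex set. A property holds for \emph{generic} $\omega$ if it holds whenever $\pi(G(\omega))\ne0$, for some polynomial $\pi$ that does not vanish identically on this set. The zero set of such a polynomial is a null set in the affine hull, so countably many generic conditions can be met simultaneously. A generic condition persists under a small change of one weight. Finally, consider a matrix whose entries are rational functions of $G(\omega)$ with coefficients in $\R$ or in $\KK$. Its rank is constant for generic $\omega$, as one sees from its minors.

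Let $K(t,\lambda)$ be the reproducing kernel of $V$ for $\skp{\cdot,\cdot}_\omega$, and put $K_j:=K(\lambda_j,\cdot)$. By \eqref{eq:zeros},
\begin{equation}\label{eq:span}
\text{the $K_j$ span $V$, even if finitely many of them are omitted.}
\end{equation}
For a subspace $V'\subset V$, let $\Pi'$ be the orthogonal projection onto $V'$, and let $P(V')$ be the orthogonal complement of $V'$ in $V$. Both $K$ and $\Pi'$ are rational in $G(\omega)$. With $V'_j:=\{f\in V':f(\lambda_j)=0\}$ we have
\begin{equation}\label{eq:Pj}
P(V'_j)=P(V')+\R K_j.
\end{equation}
Let a dot denote the derivative with respect to $\omega_j$, and let $p=f-\Pi'f$ with fixed $f$. Differentiating the equations $\skp{p,v}_\omega=0$ for $v\in V'$ and $\skp{K(t,\cdot),v}_\omega=v(t)$ for $v\in V$ gives
\begin{equation}\label{eq:der}
\dot p=-p(\lambda_j)\,\Pi'K_j,\qquad \dot K(t,\lambda)=-K_j(t)K_j(\lambda).
\end{equation}

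\subsection{A relation between consecutive search directions}
\begin{proposition}\label{pr:syz}
For given $F$ and $\ell$ there are linearly independent multipliers $e_1,\dots,e_d$, with $d$ bounded in terms of $\dim F$ and $\ell$, such that the following holds. Let $k:=2m+1\le N$, and suppose that the conditions of Definition~\ref{def:rec} hold for $S_{N-k},\dots,S_N$ and the last $k$ steps. Then there is a space of filters $W$, independent of $\omega$, with $\dim W\le d\ell k$ and such that for generic $\omega$
\begin{equation}\label{eq:syz}
\sum_{l=1}^de_lp_l\in W\qquad\text{for some }p_1,\dots,p_d\in P(V_{N-k}),\text{ not all zero.}
\end{equation}
For $F=\spa\{1,\lambda\}$ one can take $d=2\ell$.
\end{proposition}
\begin{proof}
We have $\dim F^D\le(D+1)^{\dim F}$, so these dimensions cannot grow geometrically. Hence there is a $D\ge1$, bounded in terms of $\dim F$ and $\ell$, with
\[ \dim F^D-\dim F^{D-1}\le\frac{\dim F^D}{2\ell}. \]
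Let $e_1,\dots,e_d$ be a basis of $E:=F^D$. For $F=\spa\{1,\lambda\}$ we take $D=2\ell-1$. Put $I:=I_{N-k+1}+\dots+I_N$ and $W:=EI$.

Number the vectors produced by \eqref{eq:op} in the last $k$ steps as $v_1,\dots,v_{\ell k}$, and let $Z_i:=S_{N-k}+\spa\{v_1,\dots,v_i\}$. For each $i$ there is a nonzero $f\in F$ with $f(T)v_i\in F(T)(Z_{i-1}+I(T)b)$. The subspace $fF^{D-1}\subset E$ has codimension at most $d/(2\ell)$ and maps $v_i$ into $E(T)Z_{i-1}+W(T)b$. Therefore the dimension of $E(T)Z_{\ell k}$ modulo $W(T)b$ is at most
\begin{equation}\label{eq:count}
md+\ell k\,\frac d{2\ell}<kd.
\end{equation}

Next we exclude stagnation. Let $r$ and $p$ be the components of $\lambda^{-1}$ and $g_n$ orthogonal to $V_{n-1}$. Then
\[ x_n-x_{n-1}=\frac{\skp{r,p}_\omega}{\skp{p,p}_\omega}\,p(T)b. \]
Since $\dot r,\dot p\in V_{n-1}$, the derivative of $\skp{r,p}_\omega$ with respect to $\omega_j$ is $r(\lambda_j)p(\lambda_j)$. This is nonzero for almost all $j$. Thus, for generic $\omega$, the last $k$ differences $x_n-x_{n-1}$ are nonzero and span $P(V_{N-k})(T)b$. In particular, this space lies in $Z_{\ell k}+I(T)b$.

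By \eqref{eq:count}, the map that sends $(p_l)\in P(V_{N-k})^d$ to $\sum(e_lp_l)(T)b$ modulo $W(T)b$ has a nontrivial kernel. Since $f\mapsto f(T)b$ is injective, \eqref{eq:syz} follows.
\end{proof}

\subsection{From the relation to the Krylov structure}
\begin{proposition}\label{pr:key}
Let $e_1,\dots,e_d$ be linearly independent multipliers, let $W$ be a fixed finite-dimensional space of filters, and suppose that \eqref{eq:syz} holds for generic $\omega$. If
\[ \dim W+d(k+d)\le\sigma<N, \]
then there are $r\le d$ and $h_1,\dots,h_{r-1}\in\KK$ with
\begin{equation}\label{eq:rel}
e_r+\sum_{l<r}h_le_l=0,\qquad \df_V(h_l)\le\sigma\quad(l<r).
\end{equation}
\end{proposition}
\begin{proof}
Put $E:=\spa\{e_1,\dots,e_d\}$ and $U(V'):=W+E\,P(V')$. We identify $\KK\otimes_\R\KK$ with the finite sums of products $f(t)g(\lambda)$. The kernels
\begin{equation}\label{eq:kernels}
e_l(\lambda)K(t,\lambda),\qquad l=1,\dots,d,
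\end{equation}
define elements of $\KK\otimes(\KK/U(V'))$, which is a vector space over the field $\KK$ of functions of $t$. By \eqref{eq:zeros}, applied to minors, a set of these elements is linearly independent if and only if the corresponding functions $e_lK_j$ are independent modulo $U(V')$ for almost all $j$. Let $r(V')$ be the least $r$ for which the first $r$ of them are dependent for generic $\omega$, with $r(V')=\infty$ if there is none.

\emph{Step 1: $r(V_{N-k})\le d$.}
Let $V'=V_{N-k}$. For generic $\omega$, the map
\[ (V/V')^d\to\KK/W,\qquad (f_l)\mapsto\sum_le_l(f_l-\Pi'f_l), \]
has constant rank. A solution $(p_l)$ of \eqref{eq:syz} therefore extends to a smooth curve of solutions when one weight $\omega_j$ varies. We differentiate along this curve and use \eqref{eq:der} together with $K_j-\Pi'K_j\in P(V')$. This yields
\[ \sum_lp_l(\lambda_j)\,e_lK_j\in U(V')\qquad\text{for every }j. \]
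For almost all $j$, some $p_l(\lambda_j)$ is nonzero, which proves the claim.

\emph{Step 2: a shortest relation.}
Start with $V'=V_{N-k}$, and replace $V'$ by some $V'_j$ as long as this decreases $r(V')$. After fewer than $d$ replacements we reach a subspace $V'$ with
\[ r(V'_j)=r(V')=:r\le d\qquad\text{for all }j. \]
Its codimension in $V$ is less than $k+d$. Hence $U:=U(V')$ satisfies $\dim U\le\sigma$.

Fix an $\omega$ that is generic for $V'$ and for all $V'_j$. Choose a basis $(u_i)$ of $U$ that consists of elements of $W$ and of functions $e_l(f-\Pi'f)$ with $f\in V$. By the minimality of $r$, there are unique $h_l,c_i\in\KK$ such that
\begin{equation}\label{eq:cd}
\Phi(t,\lambda)K(t,\lambda)=\sum_ic_i(t)u_i(\lambda),\qquad
\Phi(t,\lambda):=e_r(\lambda)+\sum_{l<r}h_l(t)e_l(\lambda).
\end{equation}
This is the Christoffel--Darboux relation. Let $C:=\spa\{c_i\}$, so that $\dim C\le\sigma$.

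\emph{Step 3: the derivative of $\Phi$ vanishes.}
Replace $\omega_j$ by $\omega_j+\varepsilon$. For small $\varepsilon$, the $u_i$, defined by the same formulas, remain a basis of $U(V')$, and \eqref{eq:cd} remains uniquely solvable. By Cramer's rule, $h_l$ and $c_i$ are rational functions of $\varepsilon$ with coefficients in $\KK$, and they are regular at $\varepsilon=0$. Differentiation and \eqref{eq:der} give
\begin{equation}\label{eq:second}
\begin{split}
\sum_{l<r}\dot h_l(t)e_l(\lambda)K(t,\lambda)
={}&\Phi(t,\lambda)K_j(t)K_j(\lambda)\\
&+\sum_i\dot c_i(t)u_i(\lambda)+\sum_ic_i(t)\dot u_i(\lambda).
\end{split}
\end{equation}
By \eqref{eq:Pj} and \eqref{eq:der}, the functions $e_lK_j$, $u_i$ and $\dot u_i$ all belong to $U(V'_j)$. So the right-hand side vanishes in $\KK\otimes(\KK/U(V'_j))$. The first $r-1$ kernels \eqref{eq:kernels} are independent in this space, because $r(V'_j)=r$. We conclude that $\dot h_l=0$ for all $l<r$.

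\emph{Step 4: the defect of $h_l$.}
Now \eqref{eq:second} shows that, for every $j$,
\[ K_j\otimes e_rK_j+\sum_{l<r}h_lK_j\otimes e_lK_j=0\qquad\text{in }(\KK/C)\otimes(\KK/U). \]
For almost all $j$ we may set $t=\lambda_j$ in \eqref{eq:cd}, which gives $e_rK_j\equiv-\sum_{l<r}h_l(\lambda_j)e_lK_j$ modulo $U$. Thus
\[ \sum_{l<r}\big(h_l-h_l(\lambda_j)\big)K_j\otimes e_lK_j=0\qquad\text{in }(\KK/C)\otimes(\KK/U). \]
The second factors are independent modulo $U$ for almost all $j$. Therefore
\begin{equation}\label{eq:eig}
\big(h_l-h_l(\lambda_j)\big)K_j\in C\qquad\text{for $l<r$ and almost all $j$.}
\end{equation}
By \eqref{eq:span}, $h_lV\subset V+C$, and so $\df_V(h_l)\le\sigma$.

Finally, setting $\lambda=\lambda_j$ in \eqref{eq:cd} gives $\Phi(\cdot,\lambda_j)K_j\in C$. Together with \eqref{eq:eig}, this implies $\Phi(\lambda_j,\lambda_j)K_j\in C$ for almost all $j$. If the function $\Phi(\lambda,\lambda)$ were nonzero, \eqref{eq:zeros} and \eqref{eq:span} would give $V\subset C$, contrary to $N>\sigma$. This proves \eqref{eq:rel}.
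\end{proof}

\begin{theorem}\label{th:width}
Let $e_1,\dots,e_d$ be the multipliers of Proposition~\ref{pr:syz}, and put
\begin{equation}\label{eq:sigma}
\sigma:=d\big((\ell+1)(2m+1)+d\big).
\end{equation}
If $g_1,\dots,g_N$ has an $(m,\ell,F)$-recursion, then $\wid(V_N)\le\sigma$. If moreover $N>\sigma$, then $V_N$ admits a relation \eqref{eq:rel}. It suffices that the conditions of Definition~\ref{def:rec} hold for the last $2m+1$ steps. For $F=\spa\{1,\lambda\}$ we obtain
\begin{equation}\label{eq:16}
\wid(V_N)\le16\,\ell^2m.
\end{equation}
\end{theorem}
\begin{proof}
The bound is trivial if $N\le\sigma$. Otherwise $N>2m+1$, and Propositions~\ref{pr:syz} and~\ref{pr:key} give \eqref{eq:rel}. Since the $e_l$ are independent over $\R$, one of the $h_l$ is nonconstant. For \eqref{eq:16}, insert $d=2\ell$ and use $\ell+1\le2\ell$ and $2m+1\le3m$.
\end{proof}

\begin{remark}
The obstruction is not caused by exceptional data. If $\wid(V_N)>\sigma$, then the map in Step~1 is injective for generic $\omega$. For any given input spaces $I_n$, the conditions of Definition~\ref{def:rec} then fail for generic data.
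\end{remark}

\section{A CG method for families of Tikhonov type}\label{sec:cg}
From now on, a \emph{family} is a set $\G$ of filters whose span has infinite dimension. By a sequence in $\G$ we always mean a finite linearly independent one.

\begin{definition}\label{def:tik}
The family $\G$ is of \emph{Tikhonov type} if there are a nonconstant multiplier $h$ and filters $\varphi_1,\dots,\varphi_s$ such that every $g\in\G$ has the form
\begin{equation}\label{eq:tik}
g=\frac{c_1(g)\varphi_1+\dots+c_s(g)\varphi_s}{h-\beta(g)},\qquad \beta(g),\,c_a(g)\in\R.
\end{equation}
\end{definition}

Tikhonov regularization has $s=1$, $\varphi_1=1$, $h=\lambda$ and $\beta=-\alpha$. Algorithm~\ref{alg} aggregates any sequence in a family of Tikhonov type. It uses the inner product $[u,v]:=\skp{Au,Av}$, and it needs $2s+2$ inner products per step.

\begin{algorithm}
\caption{Recursive aggregation for a family of Tikhonov type.}\label{alg}
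\begin{algorithmic}[1]
\STATE $x=0$; $\ u_a=\varphi_a(T)b$, $\ w_a=0$ \quad($a=1,\dots,s$)
\FOR{$n=1,\dots,N$}
\STATE $z=g_n(T)b$ \hfill\COMMENT{new regularized solution}
\STATE $\xi_a=c_a(g_n)-[w_a,z]$, $\ \eta_a=[u_a,z]$ \quad($a=1,\dots,s$)
\STATE solve $\big(h(T)-\beta(g_n)\big)p=\sum_a(\xi_au_a+\eta_aw_a)$
\STATE $q=p/[p,p]$
\STATE $u_a=u_a-\eta_aq$, $\ w_a=w_a+\xi_aq$ \quad($a=1,\dots,s$)
\STATE $x=x+\skp{b,p}\,q$ \hfill\COMMENT{$x=x_n$}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{pr:alg}
Assume that there is no breakdown. In step $n$, the system in line~5 is solved by the component of $z$ that is $[\cdot,\cdot]$-orthogonal to $V_{n-1}(T)b$. With this solution, Algorithm~\ref{alg} computes the aggregates \eqref{eq:agg}. In particular, it is a $(2s+1,1,\spa\{1,h\})$-recursion.
\end{proposition}
The solution is unique unless $\beta(g_n)$ is an eigenvalue of $h(T)$. For Tikhonov regularization the system is positive definite.
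\begin{proof}
Let $H:=h(T)$, which is symmetric for $[\cdot,\cdot]$. Let $\Pi$ be the $[\cdot,\cdot]$-orthogonal projection onto $V_{n-1}(T)b$, and let $\Pi^\perp$ be the complementary projection. We show by induction that, before step $n$, we have $x=x_{n-1}$ and
\[ u_a=\Pi^\perp\varphi_a(T)b,\qquad \Pi w_a=w_a,\qquad [w_a,g_i(T)b]=c_a(g_i)\quad(i<n). \]
This is clear for $n=1$. If it holds for $n$, then \eqref{eq:tik} gives
\[ \Pi^\perp H\Pi=\sum_a[w_a,\cdot\,]u_a, \]
as one checks on the vectors $g_i(T)b$, $i<n$, and on their orthogonal complement. Subtracting the adjoint identity yields
\[ H\Pi-\Pi H=\sum_a\big([w_a,\cdot\,]u_a-[u_a,\cdot\,]w_a\big). \]
For $p:=\Pi^\perp z\ne0$ and $\beta:=\beta(g_n)$, it follows that
\[ (H-\beta)p=\Pi^\perp(H-\beta)z-(H\Pi-\Pi H)z=\sum_a(\xi_au_a+\eta_aw_a). \]
The next projection is $\Pi+[p,\cdot\,]q$. Since $[p,\varphi_a(T)b]=\eta_a$, the update of $u_a$ is correct. Since $[q,z]=1$ and $q$ is orthogonal to $V_{n-1}(T)b$, so is the update of $w_a$. Finally, $Ax_n$ is the orthogonal projection of $y$ onto $AV_n(T)b$, so $x_n=x_{n-1}+\skp{y,Ap}q$.
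\end{proof}

\section{The classification}\label{sec:class}
Theorem~\ref{th:width} provides a function $h$ for each search space separately. We now show that one function serves the whole family. We call $r$ the \emph{length} of a relation \eqref{eq:rel}, and $\max_l\df_V(h_l)$ its \emph{defect on $V$}.

\begin{proposition}\label{pr:glue}
Let $e_1,\dots,e_d\in\KK$ be linearly independent, and let $\tau_1,\dots,\tau_k$, $k\ge0$, be a sequence in $\G$. Let $\sigma\ge0$ be an integer and $N\ge k+12^d(\sigma+1)$. Denote by $\VV$ the set of $N$-dimensional spaces that are spanned by members of $\G$ and contain $\tau_1,\dots,\tau_k$. If every $V\in\VV$ admits a relation \eqref{eq:rel}, then $\G$ is of Tikhonov type.
\end{proposition}
\begin{proof}
Put $s_d:=\sigma$ and $s_{r-1}:=12s_r+8$, so that $s_r+1\le12^d(\sigma+1)$. Consider the statement that every $V\in\VV$ has a relation of length at most $r$ and defect at most $s_r$. It is true for $r=d$, and it is false for $r=1$ because $e_1\ne0$. Choose $r$ such that it is true for $r$ and false for $r-1$, and let $V^0\in\VV$ be a counterexample for $r-1$.

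Put $s:=s_r$ and $q:=s+1$. Take a basis of $V^0$ in $\G$ that includes the $\tau_i$, and delete $q$ of its other elements. Let $V^1$ be the span of the remaining ones.

Let $V\in\VV$ contain $V^1$, and take a relation for $V$ of length at most $r$ and defect at most $s$. By Proposition~\ref{pr:def}(ii), its defect on $V^0$ is at most $s+2q$. By the choice of $V^0$, its length is exactly $r$. Suppose that two such spaces gave different relations. We subtract them and divide by the last nonzero coefficient. By Proposition~\ref{pr:def}(i), the result is a relation of length less than $r$ whose defect on $V^0$ is at most $4(s+2q)=s_{r-1}$. This is impossible, so all these relations coincide. One of the coefficients is nonconstant; call it $h$. Then
\begin{equation}\label{eq:common}
\df_V(h)\le s\qquad\text{for all }V\in\VV\text{ with }V\supset V^1.
\end{equation}

Consider systems $g_1,\dots,g_n\in\G$ for which the $2n$ functions $g_i,hg_i$ are independent modulo $V^1+hV^1$. For $n=q$, the space $V^1+\spa\{g_i\}\in\VV$ would have defect at least $q$, contrary to \eqref{eq:common}. So there is a maximal such system, and we put
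\[ \Gamma_1:=V^1+hV^1+\spa\{g_i,hg_i\},\qquad \Gamma:=\Gamma_1+h\Gamma_1. \]
For every $g\in\G$, the functions $g$ and $hg$ are dependent modulo $\Gamma_1$. Hence $(h-\beta)g\in\Gamma$ for some $\beta\in\R$, where we take $\beta=0$ if $g\in\Gamma_1$.

It remains to replace $h$ by a bounded function. The multiplier $\tilde h:=(1+h^2)^{-1}$ is nonconstant, and
\[ \Big(\tilde h-\frac1{1+\beta^2}\Big)g=-\frac{\tilde h\,(h+\beta)(h-\beta)g}{1+\beta^2}\in\tilde h(\Gamma+h\Gamma). \]
The left-hand sides are filters and span a finite-dimensional space. A basis of that space provides the $\varphi_a$ in \eqref{eq:tik}.
\end{proof}

\begin{theorem}\label{th:main}
Let $A$ and $\KK$ be as in Section~\ref{sec:agg}, and let $\G$ be a family of filters.
\begin{enumerate}
\item[(a)] If $\G$ is of Tikhonov type, then every sequence in $\G$ has a $(2s+1,1,\spa\{1,h\})$-recursion, with $s$ and $h$ from \eqref{eq:tik}.
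\item[(b)] If $\G$ is not of Tikhonov type, then for all $F$, $\ell$ and $N$ there is a sequence $g_1,\dots,g_N$ in $\G$ for which every $(m,\ell,F)$-recursion satisfies
\[ m\ge cN. \]
The constant $c>0$ depends only on $\ell$ and $\dim F$.
\item[(c)] Assign to each $g\in\G$ a space $F(g)\ni1$ of multipliers, with uniformly bounded dimension, and let step $n$ use $F(g_n)$ in place of $F$. If all sequences in $\G$ have such a recursion with the same $m$ and $\ell$, then $\G$ is of Tikhonov type.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is Proposition~\ref{pr:alg}.

For (b), take for each sequence of length $N$ the least number of vectors in a recursion with the given $\ell$ and $F$. These numbers are at most $N$; let $m$ be their maximum, and define $\sigma$ by \eqref{eq:sigma}. The multipliers $e_l$ do not depend on the sequence. If $N\ge12^d(\sigma+1)$, then Theorem~\ref{th:width} and Proposition~\ref{pr:glue} with $k=0$ show that $\G$ is of Tikhonov type. Hence
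\[ N<12^d(\sigma+1)\le2\cdot12^d\,d(3\ell+3+d)\,m. \]

For (c), fix a sequence $\tau_1,\dots,\tau_k$ in $\G$ with $k=2m+1$, and put $F:=\sum_iF(\tau_i)$. Define $d$ and $\sigma$ for this $F$, and take $N\ge k+12^d(\sigma+1)$. Every $V\in\VV$ is spanned by a sequence that ends with $\tau_1,\dots,\tau_k$. The last $k$ steps of its recursion use only $F$. Thus Theorem~\ref{th:width} gives a relation for $V$, and Proposition~\ref{pr:glue} applies.
\end{proof}

Part (c) covers, for example, recursions that apply the residual operator $I-Tg_n(T)$ of the current regularization to their stored vectors.

\subsection{Scale-invariant methods}
Many methods are generated by a single residual function:
\begin{equation}\label{eq:scale}
g_\alpha(\lambda)=\frac{1-R(\lambda/\alpha)}\lambda,\qquad\alpha>0.
\end{equation}
For these we can solve \eqref{eq:tik} explicitly. An \emph{exponential polynomial} is a finite linear combination of functions $x^je^{ax}$ with $a\in\C$ and integers $j\ge0$. A continuous function on $\R$ is of this form if and only if its translates span a finite-dimensional space \cite{AK}.

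\begin{theorem}\label{th:scale}
Let $R:(0,\infty)\to\R$ be analytic, with $R(\zeta)\to1$ as $\zeta\to0$ and $R(\zeta)\to0$ as $\zeta\to\infty$. Suppose that the functions \eqref{eq:scale} are filters in $\KK$. They form a family of Tikhonov type if and only if
\begin{equation}\label{eq:R}
R(\zeta)=\frac{P(\zeta)}{1+\kappa\zeta^\gamma},
\end{equation}
where $\gamma>0$, $\kappa\in\R\setminus\{0\}$, and $P(\zeta)$ is an exponential polynomial in $\log\zeta$.
\end{theorem}
\begin{proof}
We use the variable $x=\log\lambda\in J:=(-\infty,0)$, and put $\rho(x):=R(e^x)$ and $\rho_t:=\rho(\cdot+t)|_J$. Functions in this proof may be complex-valued. We start with two observations.

(A) \emph{The function $\rho$ satisfies no nontrivial equation $\sum_{j=0}^nc_j\rho(t-jL)=0$ on $\R$ with $L>0$.} Indeed, a bounded two-sided solution of a linear recurrence is a combination of geometric sequences with ratios of modulus one. If it tends to zero at one end, it vanishes. In particular, the $\rho_t$ span an infinite-dimensional space, and so do the $g_\alpha$.

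(B) \emph{A finite-dimensional space $\Gamma$ of meromorphic functions on $J$ contains $\rho_t$ only for $t$ in a discrete set.} By (A), some finite combination $\Lambda$ of point evaluations vanishes on $\Gamma$ but not on all $\rho_t$. The function $t\mapsto\Lambda(\rho_t)$ is analytic.

Suppose that \eqref{eq:R} holds. Then the functions $(\lambda^\gamma+\alpha^\gamma/\kappa)g_\alpha$ span a finite-dimensional space. A linear dependence among them, for independent $g_\alpha$, expresses $\lambda^\gamma$ as a quotient of two combinations of the $g_\alpha$. So $\lambda^\gamma\in\KK$, and \eqref{eq:tik} holds with $h=\lambda^\gamma$.

Conversely, suppose that \eqref{eq:tik} holds.

\emph{Step 1: a translation-invariant field.}
Let $\FF$ be the set of meromorphic functions $f$ on $J$ for which there are a finite-dimensional space $\Gamma_f$ and a meromorphic function $\beta_f$ on $\R$ with
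\begin{equation}\label{eq:F}
(f-\beta_f(t))\rho_t\in\Gamma_f\qquad\text{for all $t$ outside a discrete set.}
\end{equation}
By (B), $\beta_f$ is unique, and $\beta_f\not\equiv0$ if $f\neq0$. We have $h\in\FF$, with $\Gamma_h=\spa\{1,h,\lambda\varphi_1,\dots,\lambda\varphi_s\}$ and $\beta_h(t)=\Lambda(h\rho_t)/\Lambda(\rho_t)$ for $\Lambda$ as in (B). The identities
\[ f_1f_2-\beta_1\beta_2=f_1(f_2-\beta_2)+\beta_2(f_1-\beta_1),\qquad \frac1f-\frac1\beta=-\frac{f-\beta}{f\beta} \]
show that the vector space $\FF$ is a field. It is closed under complex conjugation and under $f\mapsto f(\cdot+u)$ for $u\le0$, and
\begin{equation}\label{eq:shift}
\beta_{f(\cdot+u)}(t)=\beta_f(t-u).
\end{equation}

No nonconstant $f\in\FF$ has a period $L>0$. Otherwise, choose $x_0$ such that $\beta_f\not\equiv f(x_0)$ and such that $f$ and the elements of $\Gamma_f$ are regular at all points $x_0-jL$, $j\ge0$. By \eqref{eq:F} and continuity, the sequences $(\rho(x_0-jL+t))_{j\ge0}$, $t\in\R$, lie in a finite-dimensional space. This contradicts (A).

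\emph{Step 2: $\FF$ is a finite extension of $\C(h)$.}
Let $f\in\FF$, and let $Z$ be the span of those $\rho_t$ for which \eqref{eq:F} holds for both $f$ and $h$. This space has infinite dimension and lies in the $\C(h)$-span of $\Gamma_h$. Among its subspaces of finite codimension, choose $Z'$ so that its $\C(h)$-span $M\ne0$ has least dimension. Since $fZ\subset Z+\Gamma_f$, the subspace $\{z\in Z':fz\in Z'\}$ also has finite codimension, and therefore it spans $M$. Thus $fM\subset M$, and $f$ is algebraic over $\C(h)$ of degree at most $\dim\Gamma_h$. The claim follows from the primitive element theorem.

\emph{Step 3: $\FF=\C(x)$ or $\FF=\C(e^{\gamma x})$.}
We use standard facts on compact Riemann surfaces \cite{FK}. By Step~2, $\FF$ is the function field of such a surface $\Sigma$, and its realization by functions on $J$ is induced by a nonconstant analytic map $\psi:J\to\Sigma$. Each translation induces a nonconstant holomorphic map $\theta_u:\Sigma\to\Sigma$ with $\theta_u\circ\psi=\psi(\cdot+u)$. Since $\theta_u$ is the $j$th iterate of $\theta_{u/j}$ for every $j$, its degree is one. The $\theta_u$ and their inverses thus form a nontrivial divisible abelian group of automorphisms.

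In genus at least two the automorphism group is finite, so this case is impossible. In genus one the translations have finite index in the automorphism group, so all $\theta_u$ are translations. Then $\psi$ is a linear motion on a torus. Its image is not dense, because the nonconstant function $h$ is real on it. Hence $\psi$ is periodic, contrary to Step~1.

So $\Sigma$ is the sphere. The group permutes the at most two fixed points of any of its nontrivial elements. Being divisible, it fixes them. Placing one of them at infinity gives $\FF=\C(f)$ with $f(\cdot+u)\in\spa\{1,f\}$ for all $u\le0$. Then $f'\in\spa\{1,f\}$, and after an affine change we have $f=x$ or $f=e^{\gamma x}$ with $\gamma\in\C\setminus\{0\}$.

\emph{Step 4: the form of $R$.}
If $f=x$, then \eqref{eq:shift} gives $\beta_f(t)=a-t$ for a constant $a$. By \eqref{eq:F}, $(x-a)\rho(x)$ is an exponential polynomial. It is $O(|x|)$ at both ends, so it equals $xP_1(x)+P_0(x)$, where $P_0$ and $P_1$ are combinations of purely imaginary exponentials. Now $\rho(+\infty)=0$ forces $P_1=0$, which contradicts $\rho(-\infty)=1$.

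Hence $f=e^{\gamma x}$. Its conjugate is a rational function of $f$, so $\bar\gamma$ is an integer multiple of $\gamma$, and $\bar\gamma=\pm\gamma$. An imaginary $\gamma$ would make $f$ periodic. Replacing $f$ by $1/f$ if necessary, we have $\gamma>0$. By \eqref{eq:shift}, $\beta_f(t)=ae^{-\gamma t}$. Here $a\ne0$, and $a$ is real by the uniqueness of $\beta_f$. By \eqref{eq:F}, $(e^{\gamma x}-a)\rho(x)$ is an exponential polynomial. This is \eqref{eq:R} with $\kappa=-1/a$.
\end{proof}

\begin{remark}
The class \eqref{eq:R} contains $R(\zeta)=(1+\zeta^\gamma)^{-1}$, that is, Tikhonov regularization and its fractional variant from \cite{HR}. For every member, $R(e^x)$ extends meromorphically to $\C$ with simple poles only. This excludes the other fractional variant $1-R(\zeta)=(\zeta/(1+\zeta))^a$ from \cite{KR} when $a\ne1$. Moreover, a nonzero exponential polynomial cannot decay faster than every exponential, so $R$ cannot decay faster than every power. Every method in Theorem~\ref{th:scale} that has short recursions for all parameter sequences therefore has finite qualification.
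\end{remark}

\section{Examples}\label{sec:ex}
Theorem~\ref{th:main}(b) concerns the worst sequence in a family. For the standard methods, the parameter sequences used in practice already need linear storage.

\begin{theorem}\label{th:ex}
\begin{enumerate}
\item[(a)] Consider iterated Tikhonov regularization of order $\nu\ge2$, given by $\lambda g_n=1-\alpha_n^\nu(\lambda+\alpha_n)^{-\nu}$. For all distinct $\alpha_1,\dots,\alpha_N>0$,
\[ \wid(V_N)>\frac N{4\nu+1}. \]
\item[(b)] Consider the Landweber iteration or Showalter's method, given by $\lambda g_n=1-q^{t_n}$, where $q=1-\lambda$ and the $t_n$ are integers, or $q=e^{-\lambda}$, respectively. Suppose that $t_1>0$ and $t_{n+1}\ge\theta t_n$ with $\theta>1$. If $L\ge1$ is an integer with $\theta^{-L}<\theta-1$, then
\[ \wid(V_N)\ge\frac N2-L-3. \]
\end{enumerate}
In both cases, for fixed $\ell$ and $\dim F$, the number $m$ in an $(m,\ell,F)$-recursion must grow linearly in $N$.
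\end{theorem}
\begin{proof}
Put $V:=\lambda V_N$, and let $h$ be nonconstant with $s:=\df_V(h)$.

(a) Suppose that $s\le N/(4\nu+1)$. By Proposition~\ref{pr:def}(iii), $V$ contains a chain of length at least $4\nu+1$. Hence $h$ and $h^{4\nu}$ are quotients of elements of $V$. Such quotients are rational functions of degree at most $\nu N$, so $h$ has degree at most $N/4$. In particular, $h'$ has fewer than $N/2$ zeros.

The principal part at $-\alpha_n$ of any element of $V$ is a multiple of $(\lambda+\alpha_n)^{-\nu}$. Suppose that $f$ and $hf$ both lie in $V$ and that $f$ has a pole at $-\alpha_n$. Then $h$ is regular at this point. Since $\nu\ge2$, the coefficient of $(\lambda+\alpha_n)^{1-\nu}$ in $hf$ must vanish, so $h'(-\alpha_n)=0$. Consequently, the space $\{f\in V:hf\in V\}$ involves fewer than $N/2$ of the basis functions. Its dimension is $N-s>N/2$, a contradiction.

(b) We may assume $N\ge L$. The space $\tilde V:=V+\R=\spa\{1,q^{t_1},\dots,q^{t_N}\}$ is a sum of at most $s+1$ chains. The product of two chains of lengths $n_i$ and $n_j$ has dimension less than $n_i+n_j$. Summing over $i\le j$ gives
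\[ \dim(\tilde V\tilde V)\le(s+2)(N+1). \]
For $1\le i\le j-L$ we have $t_j<t_i+t_j<\theta t_j$, so these sums are distinct. The corresponding powers of $q$ are independent, and thus
\[ \dim(\tilde V\tilde V)\ge\tfrac12(N-L)^2\ge\tfrac12(N+1)(N-2L-1). \]
The two inequalities give the bound on $s$. The final statement follows from Theorem~\ref{th:width}.
\end{proof}

For instance, suppose that twice iterated Tikhonov solutions are aggregated with $\ell$ products or Tikhonov solves per step. By \eqref{eq:16}, more than $N/(144\,\ell^2)$ vectors must be kept, whatever the parameters are. For ordinary Tikhonov solutions, Algorithm~\ref{alg} keeps three vectors between steps.

\subsubsection*{Further comments}
The lower bounds refer to the prescribed search spaces, and a larger space may have a smaller width. Adding the iterates of all orders below $\nu$ in Theorem~\ref{th:ex}(a) gives a rational Krylov space of width one. Adding all intermediate Landweber iterates gives the search space of CGNE. By Theorem~\ref{th:width}, every enlargement by filters that leads to a short recursion must likewise produce a block Krylov space of bounded block size.

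We have not optimized the constants. In particular, our constant in Theorem~\ref{th:main}(b) deteriorates exponentially in $d$, and part (c) asserts only that the storage is unbounded when the family is not of Tikhonov type.

\section{Conclusion}
Within the class of analytic filters considered here, the aggregates of a regularization method can be computed by a short recursion for all parameter sequences if and only if the method is of Tikhonov type. For every other method, with bounded work per step and a fixed finite-dimensional space of operators, storing all regularized solutions is optimal in the worst case up to a constant factor. The connection between aggregation and rational Krylov spaces used in \cite{KZ} is thus necessary, once block spaces and functions of $A^*A$ are admitted.

\end{document}
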